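\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\osc}{osc}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{When Does Capped Tatonnement Need Reserve Prices?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several analyses of discrete tatonnement use a multiplicative update in which the excess demand is capped at 1. Cole and Tao showed that this rule approaches equilibrium in linear Fisher markets, given reserve prices and a large market assumption. This paper asks how large the market must be before the reserve prices can be dropped without the prices collapsing to zero.

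For linear markets with positive valuations, and with ties broken in a fixed order, we give an exact criterion for collapse to be impossible. The criterion is a condition on mean-payoff games, does not involve the budgets, and is coNP-complete to check. With $n$ goods, generic valuations and a sufficiently small step size, it holds if and only if there are at least $n/2$ buyers. With a fixed step size $\lambda\le 1$ and independent uniform valuations, the number of buyers required is $e^{\lambda n/4}$, up to polynomial factors. If such a random market has $\exp(o(n^{1/3}))$ buyers with equal budgets, then with high probability the prices collapse even from a random perturbation of the equilibrium, of any fixed small size.
\end{abstract}

\section{Introduction}

One argument for market equilibrium is that simple price adjustments lead to it. The best known adjustment is tatonnement, which raises the prices of over-demanded goods and lowers the others. In discrete time it is common to limit how much a price can rise in one round~\cite{CF08,CCD,CT19}. We study the rule
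\[
p_j' = p_j\exp(\lambda\min\{x_j-1,1\}),
\]
where $x_j$ is the demand for good $j$, the supply is 1, and $\lambda$ is the step size.

Linear utilities are the difficult case, because a slight price change can move a buyer's whole budget. Cole and Tao~\cite{CT19} gave a market with one buyer and two goods in which the prices alternate forever. They then proved fast convergence to an approximate equilibrium under two conditions. The first is a large market assumption, which they motivate by having diverse buyers who greatly outnumber the goods. The second is that there are reserve prices, which they use to bound a Lipschitz parameter. Adding a third good to their example shows that the reserve prices can have a more basic role.

\begin{example}\label{ex:three}
A single buyer with budget 2 values three goods equally. At prices $(1,e^{-2\lambda/3},e^{-4\lambda/3})$ she demands at least two units of the third good and none of the others. The next prices are $e^{-\lambda/3}(e^{-2\lambda/3},e^{-4\lambda/3},1)$. These are the old prices, permuted and scaled down. So all three prices tend to zero, however small $\lambda$ is.
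\end{example}

We call this a \emph{collapse}, and we call a market \emph{safe} if no initial prices lead to a collapse. In an unsafe market, no price floor can be guaranteed independently of the reserve prices. The collapse in Example~\ref{ex:three} is explained by counting: there are too few buyers to support the prices. One might expect the problem to disappear once there are plenty of buyers with independent tastes.

In this paper we determine exactly which linear markets are safe, assuming positive valuations and a fixed order for breaking ties. Let there be $m$ buyers and $n$ goods. If the valuations are generic and $\lambda$ is small enough for the given market, then counting is the only obstacle: the market is safe exactly when $m\ge n/2$. If instead $\lambda\le1$ is fixed and the valuations are independent and uniform on $(0,1)$, then the threshold for safety is
\[
m = e^{\lambda n/4},
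\]
up to factors polynomial in $n$. So at a fixed step size these markets need exponentially many buyers. When the budgets are equal and $\ln m=o(n^{1/3})$, they collapse with high probability even from a small random perturbation of the equilibrium. We also show that recognizing safe markets is coNP-complete, and that a collapse in a linear market yields an exponentially deep fall in the nearby CES markets.

The intuition is as follows. When all prices are low, the price of each good is multiplied by $e^{\lambda}$ if anyone buys it and by $e^{-\lambda}$ otherwise. The relative log prices then move on a lattice, and on this lattice the update preserves order. It follows that all goods are bought in the same fraction $\alpha$ of the rounds, and that $\alpha$ is determined by a mean-payoff game. The prices drift down precisely when $\alpha<1/2$. The two-good example of~\cite{CT19}, in which the goods take turns, is on the boundary.

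The difficulty is that $\alpha$ depends on the offset of the lattice, and safety concerns all offsets at once. For random markets we handle this with a geometric inequality: points on a circle can always be split into two arcs, each no more dispersed, in a suitable sense, than half of a uniformly filled circle. This inequality gives the constant $1/4$ in the exponent.

\paragraph{Related work}
Cole and Fleischer~\cite{CF08} and Cheung, Cole and Devanur~\cite{CCD} proved convergence of capped multiplicative updates for classes of markets with bounded elasticity, which excludes linear utilities. Goktas, Zhao and Greenwald~\cite{GZG23} treated homothetic markets, again with bounded elasticity. The closest results are those of Cole and Tao~\cite{CT19}, who assume a price floor, and of Nan, Gao and Kroer~\cite{NGK24}. The latter proved that the uncapped additive rule $p_j'=p_j+\lambda(x_j-1)$ maintains a price floor in every linear market if the step size is small enough. Example~\ref{ex:three} shows that this does not carry over to the capped rule. We know of no earlier characterization of the linear markets in which the capped rule maintains a floor.

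Our formula for $\alpha$ is an instance of the duality between min-max functions and mean-payoff games~\cite{EM79,GG98}; we include a direct proof. The game is a rounded version of one that Akian, Gaubert and Guterman~\cite{AGG12} used for tropical linear independence, and that Akian, Gaubert, Qi and Saadi~\cite{AGQS21} applied to a static auction model. Cycle formulas for firing frequencies also appear in scheduling, in the work of Reiter~\cite{Rei68} and of Barbosa and Gafni~\cite{BG89}. In the model of~\cite{BG89}, the worst initial state is governed by a longest cycle~\cite{MLFS19}, and our hardness proof uses a similar idea.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the definitions and the three main theorems. Section~\ref{sec:overview} derives them from five lemmas, of which the two substantial ones are proved in Sections~\ref{sec:freq} and~\ref{sec:shifts}. Sections~\ref{sec:perturb}--\ref{sec:ces} treat perturbed equilibria, complexity and CES utilities. Section~\ref{sec:discussion} lists open questions. The remaining short proofs are in the appendix.

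\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold and compared coordinatewise. We write $\one_A$ for the indicator vector of a set $A$, $\one$ for the all-ones vector, and $\osc\by=\max_j y_j-\min_j y_j$.

\paragraph{Fisher Market}
There are $n\ge2$ divisible goods, each in unit supply, and $m$ buyers. Buyer $i$ has budget $e_i>0$ and utility $\sum_j a_{ij}x_{ij}$. The equilibrium $\bp^*$ is the unique price vector at which some choice of optimal bundles clears the market. These bundles may contain several goods, and $\sum_j p_j^*=\sum_i e_i$.

\begin{assume}\label{ass:main}
Every $a_{ij}$ is positive. Buyer $i$ \emph{prefers} good $j$ to good $k$ if $a_{ij}/p_j>a_{ik}/p_k$, or if these ratios are equal and $j<k$. In each round of tatonnement she spends her budget on her most preferred good.
\end{assume}

This assumption applies to all linear markets in the paper.

\paragraph{Tatonnement}
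Fix $0<\lambda\le1$. A \emph{trajectory} starts from positive prices $\bp^0$ and follows
\begin{equation}\label{eq:rule}
p_j^{t+1}=p_j^t\exp\big(\lambda\min\{x_j^t-1,1\}\big),
\end{equation}
where $x_j^t$ is the total demand for good $j$ in round $t$. It \emph{collapses} if all prices tend to zero. The market is \emph{safe}, for this $\lambda$, if no trajectory collapses.

\paragraph{Notation}
Let $e_{\min}=\min_i e_i$, and let $p^t_{\max}$ and $p^t_{\min}$ be the extreme prices in round $t$. Put
\[
U=\max_{i,j,k}\frac{a_{ij}}{a_{ik}},\qquad
\Lambda=\max\Big\{\frac{p^0_{\max}}{p^0_{\min}},\;e^{2\lambda}U\Big\},\qquad
v_{ij}=\frac{\ln a_{ij}}{2\lambda},\qquad
y_j^t=\frac{\ln p_j^t+\lambda t}{2\lambda}.
\]
In these coordinates buyer $i$ ranks the goods by $v_{ij}-y_j$, and \eqref{eq:rule} becomes
\begin{equation}\label{eq:y}
y_j^{t+1}=y_j^t+\min\{x_j^t/2,\,1\}.
\end{equation}

\paragraph{The purchase frequency}
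Fix $\by\in\R^n$. For a buyer $i$ and goods $j\ne k$, let
\[
\gamma_i(j,k)=(v_{ij}-y_j)-(v_{ik}-y_k),\qquad
c_i(j,k)=\begin{cases}\lceil\gamma_i(j,k)\rceil&\text{if }k<j,\\ \lfloor\gamma_i(j,k)\rfloor+1&\text{if }k>j.\end{cases}
\]
Thus $c_i(j,k)$ is the least integer which, when added to $y_j$, makes buyer $i$ prefer $k$ to $j$. An \emph{assignment} is a map $\tau$ from goods to buyers. A \emph{cycle} is a sequence $C=(j_1,\dots,j_\ell)$ of $\ell\ge2$ distinct goods, with $j_{\ell+1}=j_1$. Its \emph{weight} under $\tau$ is
\begin{equation}\label{eq:weight}
c_\tau(C)=\sum_{r=1}^{\ell}c_{\tau(j_r)}(j_r,j_{r+1})\;\ge\;\sum_{r=1}^{\ell}\big(v_{\tau(j_r)j_r}-v_{\tau(j_r)j_{r+1}}\big).
\end{equation}
The inequality holds because $c_i\ge\gamma_i$ and the $y$ terms cancel. The \emph{purchase frequency} is
\[
\alpha(\by)=\min\Big\{1,\;\max_\tau\min_C\frac{c_\tau(C)}{|C|}\Big\}.
\]
Adding $\bu\in\Z^n$ to $\by$ adds $u_k-u_j$ to $c_i(j,k)$. So the cycle weights, and $\alpha$, are unchanged when an integer vector or a real multiple of $\one$ is added to $\by$.

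Our first theorem characterizes safety.

\begin{theorem}\label{thm:criterion}
Let $P=\min\{p^0_{\max},e_{\min}/6\}$. Every trajectory satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $p_j^t\ge P/\Lambda^2$ for all $j$ and $t$.
\item[(b)] $\alpha(\by^t)$ is eventually a constant $\alpha<1/2$, and $\ln p_j^t=-(1-2\alpha)\lambda t+O(1)$ for all $j$.
\end{enumerate}
Case (b) holds if some round $t$ has $\alpha(\by^t)<1/2$ and $p^t_{\max}\le e_{\min}/(2\Lambda)$. The market is safe if and only if $\alpha(\by)\ge1/2$ for every $\by\in\R^n$.
\end{theorem}

\paragraph{Remark}
With reserve prices $r_j>0$, the process follows \eqref{eq:rule} until some price would fall below its reserve. So in case (a), reserves below $P/\Lambda^2$ are never used, while in case (b) a reserve is reached however small the reserves are. This is consistent with~\cite{CT19}. The assumption there bounds the change in spending on good $j$ by $\epsilon$ times the sum of its current spending and $r_j$. A round in which good $j$ passes from unsold to sold forces $\epsilon\ge e_{\min}/r_j$.

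Unsafety is not caused by the tie-breaking rule. Replacing each $y_j$ by $y_j+\eta j$, for small $\eta>0$, preserves every $c_i(j,k)$ and makes every $\gamma_i(j,k)$ non-integral. Hence an unsafe market has an open set of initial prices that collapse without any buyer ever facing a tie.

\medskip
For small step sizes the frequency has a closed form. Let $d=\lceil n/m\rceil$, and call an assignment \emph{balanced} if it gives at most $d$ goods to each buyer. Rank the balanced assignments by $\sum_j\ln a_{\tau(j)j}$, and let $\Gamma$ be the difference in value between the first and the second, with $\Gamma=\infty$ if $m=1$. Then $\Gamma>0$ for all valuations outside a set of measure zero.

\begin{theorem}\label{thm:small}
In every market, $\alpha(\by)\le1/\lceil n/m\rceil$ for all $\by$, and if $n>2m$ then every trajectory collapses. If $\lambda\le\Gamma/(2n)$, then $\alpha(\by)=1/\lceil n/m\rceil$ for all $\by$, and the market is safe if and only if $n\le2m$.
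\end{theorem}

Our main result gives the threshold for random markets.

\begin{theorem}\label{thm:random}
Let $n\ge3$, let the $a_{ij}$ be independent and uniform on $(0,1)$, and let the budgets be arbitrary. Then
\[
1-(n+1)^n\exp\Big(-\frac{m}{8n}\,e^{-\lambda n/4}\Big)\;\le\;\Pr[\text{the market is safe}]\;\le\;2mn\,e^{-\lambda n/4}.
\]
In particular, as $n\to\infty$, this probability tends to $0$ if $m\le n^{-2}e^{\lambda n/4}$, and to $1$ if $m\ge n^3e^{\lambda n/4}$.
\end{theorem}

\section{An Overview of the Analysis}\label{sec:overview}

Let $D(\by)$ be the set of goods that are bought at $\by$, and define
\[
T(\by)=\by+\one_{D(\by)}.
\]
This map commutes with adding multiples of $\one$. Call round $t$ \emph{low} if $p^t_{\max}\le e_{\min}/2$. In a low round every good that is bought has demand at least 2, so $\by^{t+1}=T(\by^t)$ by \eqref{eq:y}.

The first lemma shows that one price cannot become very small unless all do. Let $S(\by)=\max\{\osc\by,\;1+(\ln U)/(2\lambda)\}$, so that $\ln\Lambda=2\lambda S(\by^0)$.

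\begin{lemma}\label{lem:spread}
Neither the update \eqref{eq:y} nor the map $T$ increases $S$. In particular, $p^t_{\max}\le\Lambda\,p^t_{\min}$ for all $t$.
\end{lemma}

The second describes the iterates of $T$.

\begin{lemma}[Frequency Lemma]\label{lem:freq}
(i) If $\by\le\by'$ and $\by'-\by\in\Z^n$, then $T(\by)\le T(\by')$.

(ii) For all $\by$ and $t\ge0$, $\;\big|\max_jT^t(\by)_j-\max_jy_j-\alpha(\by)\,t\big|\le S(\by)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If rounds $t_0,\dots,t-1$ are low, then $\by^t-\by^{t_0}\in\Z^n$, so $\alpha(\by^t)=\alpha(\by^{t_0})$. In that case Lemmas~\ref{lem:spread} and~\ref{lem:freq} also give
\begin{equation}\label{eq:drift}
\Big|\ln p^t_{\max}-\ln p^{t_0}_{\max}-\big(2\alpha(\by^{t_0})-1\big)\lambda(t-t_0)\Big|\le\ln\Lambda.
\end{equation}
Suppose that $\alpha(\by^{t_0})<1/2$ and $p^{t_0}_{\max}\le e_{\min}/(2\Lambda)$. By \eqref{eq:drift} and induction, every later round is low. Then \eqref{eq:drift} and Lemma~\ref{lem:spread} give (b).

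Next suppose that (a) fails. By Lemma~\ref{lem:spread}, some round $t_1$ has $p^{t_1}_{\max}<P/\Lambda$. Let $t_0$ be the least index such that rounds $t_0,\dots,t_1$ are all low. Either $t_0=0$, or $p^{t_0}_{\max}>e^{-\lambda}e_{\min}/2>e_{\min}/6$. In both cases $p^{t_0}_{\max}\ge P$, so \eqref{eq:drift} forces $\alpha(\by^{t_1})=\alpha(\by^{t_0})<1/2$. The previous paragraph, applied at $t_1$, gives (b).

Consequently the market is safe if $\alpha\ge1/2$ everywhere. Conversely, if $\alpha(\by)<1/2$, take $p_j^0=\eta\, e^{2\lambda y_j}$. Neither $\alpha(\by^0)$ nor $\Lambda$ depends on $\eta$, so this trajectory collapses for small $\eta>0$.
\end{proof}

For Theorem~\ref{thm:small} we need the weights of cycles that involve only one buyer.

\begin{lemma}\label{lem:one}
Suppose that $\tau$ assigns a set $A$ of at least two goods to the same buyer. Then every cycle within $A$ has weight at least 1, and some cycle through all of $A$ has weight exactly 1.
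\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Every assignment gives some buyer at least $d$ goods. So $\alpha\le1/d$, by Lemma~\ref{lem:one} if $d\ge2$ and trivially if $d=1$. At most $m$ goods are bought in a round, so $\sum_j\ln p_j^t$ increases by at most $\lambda(2m-n)$ per round. If $n>2m$, this excludes case (a) of Theorem~\ref{thm:criterion}.

Now let $\lambda\le\Gamma/(2n)$, let $\tau$ be the best balanced assignment, and let $C=(j_1,\dots,j_\ell)$ be a cycle. If $\tau$ is constant on $C$, then $\ell\le d$ and $c_\tau(C)\ge1$. Otherwise, reassigning each $j_{r+1}$ to $\tau(j_r)$ produces a different balanced assignment. The right side of \eqref{eq:weight} is the resulting loss in value divided by $2\lambda$, so $c_\tau(C)\ge\Gamma/(2\lambda)\ge n\ge\ell$. In both cases $c_\tau(C)/\ell\ge1/d$. Hence $\alpha=1/d$, and by Theorem~\ref{thm:criterion} the market is safe exactly when $d\le2$.
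\end{proof}

The upper bound in Theorem~\ref{thm:random} uses evenly spaced prices. Say that $\by$ is \emph{evenly spaced} if its fractional parts are $0,\frac1n,\dots,\frac{n-1}n$ in some order. For such a $\by$ and $s\in\Z$, let $\by^{(s)}$ be the vector in $\by+\Z^n$ whose entries are $\frac sn,\dots,\frac{s+n-1}n$ in some order. Note that $\by^{(s+n)}=\by^{(s)}+\one$.

\begin{lemma}\label{lem:even}
Let $\by$ be evenly spaced and let $1\le q<n$. If, for every $s$, only goods among the $q$ cheapest are bought at $\by^{(s)}$, then $\alpha(\by)\le q/n$.
\end{lemma}

For the lower bound, define the \emph{premium} of good $j$ to be
\[
\pi_j(\by)=\sum_k\max\{y_j-y_k,0\}.
\]
It controls the probability that a random buyer chooses $j$. At $\by^{(s)}$ the median good has premium about $n/8$. The next lemma shows that no other offset requires larger premiums.

\begin{lemma}[Two Shift Lemma]\label{lem:shifts}
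For every $\by\in\R^n$ there are a vector $\by'\in\by+\Z^n$ and a set of goods $A$ such that, with $\by''=\by'+\one_A$, we have $\osc\by'\le1$, $\osc\by''\le1$, and
\[
\pi_j(\by')\le n/8\quad\text{for }j\in A,\qquad\qquad \pi_j(\by'')\le n/8\quad\text{for }j\notin A.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Upper bound.} Fix an evenly spaced $\by$ and let $q=\lfloor(n-1)/2\rfloor$. Then $q/n<1/2$ and $q(q+1)\ge n(n-2)/4$. Suppose that at $\by^{(s)}$ buyer $i$ chooses a good $j$ outside the $q$ cheapest. For each $l=1,\dots,q$, the good $k$ with $y^{(s)}_k=(s+q-l)/n$ must then have
\[
a_{ik}\le a_{ij}e^{-2\lambda l/n}\le e^{-2\lambda l/n}.
\]
The probability that these $q$ valuations are all this small is
\[
e^{-\lambda q(q+1)/n}\le e^{-\lambda(n-2)/4}\le2e^{-\lambda n/4}.
\]
Take a union bound over the $m$ buyers and the $n$ residues of $s$. Except with probability $2mn\,e^{-\lambda n/4}$, Lemma~\ref{lem:even} gives $\alpha(\by)<1/2$, and the market is unsafe.

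\emph{Lower bound.} A \emph{test} consists of a good $j$ and numbers $\theta_k\in\{0,\frac1n,\dots,1\}$, for $k\ne j$, with $\sum_k\theta_k\le n/8+1$. There are at most $(n+1)^n$ tests. Buyer $i$ \emph{passes} the test if $a_{ik}<a_{ij}e^{-2\lambda\theta_k}$ for all $k\ne j$. This has probability
\[
\int_0^1a^{n-1}e^{-2\lambda\sum_k\theta_k}\,da\;\ge\;\frac1n\,e^{-\lambda n/4-2\lambda}\;\ge\;\frac1{8n}\,e^{-\lambda n/4}.
\]
So with at least the probability stated in the theorem, every test is passed by some buyer. Assume that this happens.

If $\osc\by\le1$ and $\pi_j(\by)\le n/8$, then rounding each $\max\{y_j-y_k,0\}$ up to a multiple of $1/n$ gives a test. A buyer who passes it strictly prefers $j$ to every other good, so $j\in D(\by)$.

Now take any $\by$ and apply Lemma~\ref{lem:shifts}. We obtain $T(\by')\ge\by''$ and $T(\by'')\ge\by'+\one$. By Lemma~\ref{lem:freq}(i), $T^{2t}(\by')\ge\by'+t\one$ for all $t$. By Lemma~\ref{lem:freq}(ii), $\alpha(\by)=\alpha(\by')\ge1/2$. So the market is safe.
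\end{proof}

\section{The Proof of Lemma~\ref{lem:freq}, the Frequency Lemma}\label{sec:freq}

\begin{proof}[Proof of (i)]
If $y_j<y_j'$, then $T(\by)_j\le y_j+1\le y_j'\le T(\by')_j$. If $y_j=y_j'$, then a buyer who chooses $j$ at $\by$ also chooses it at $\by'$, because no other good has become cheaper. So again $T(\by)_j\le T(\by')_j$.
\end{proof}

For (ii), fix $\by$, compute the numbers $c_i(j,k)$ at $\by$, and write $T^t(\by)=\by+\bu^t$. For any $\bu\in\Z^n$,
\begin{equation}\label{eq:choose}
\text{buyer $i$ chooses $j$ at }\by+\bu\iff u_j+1\le u_k+c_i(j,k)\ \text{ for all }k\ne j.
\end{equation}
By Lemma~\ref{lem:spread}, the integer vectors $\bu^t$ take finitely many values modulo multiples of $\one$. Hence there are $t_0$, $L\ge1$ and $\beta$ such that $\bu^{t+L}=\bu^t+\beta L\one$ for all $t\ge t_0$. In every round some coordinate increases by 1 and none increases by more, so $0<\beta\le1$.

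\begin{claim}\label{clm:beta}
$\beta=\alpha(\by)$.
\end{claim}

\begin{proof}
Write $\alpha=\alpha(\by)$. We first show that $\alpha\ge\beta$. Let $w_j=\max_{t\ge t_0}(u_j^t-\beta t)$. By periodicity, the maximum is attained at some time $t+1$ with $t\ge t_0$. Then $u_j^{t+1}\ge u_j^t+\beta>u_j^t$, so some buyer $\tau(j)$ chooses $j$ at $\by+\bu^t$. By \eqref{eq:choose}, for every $k\ne j$,
\[
w_j+\beta=u_j^t+1-\beta t\le u_k^t-\beta t+c_{\tau(j)}(j,k)\le w_k+c_{\tau(j)}(j,k).
\]
Summing around any cycle $C$ gives $c_\tau(C)\ge\beta|C|$. As $\beta\le1$, it follows that $\alpha\ge\beta>0$.

For the converse, take an assignment $\tau$ under which every cycle has mean weight at least $\alpha$. The arc lengths $c_{\tau(j)}(j,k)-\alpha$ have no negative cycle. So shortest path distances give a new vector $\bw\le\mathbf{0}$ with
\[
w_j+\alpha\le w_k+c_{\tau(j)}(j,k)\qquad\text{for all }j\ne k.
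\]
Let $\hat u_j^t=\lfloor w_j+\alpha t\rfloor$. Since $0<\alpha\le1$, the increment $\hat u_j^{t+1}-\hat u_j^t$ is 0 or 1. If it is 1, then
\[
\hat u_j^t+1=\lfloor w_j+\alpha+\alpha t\rfloor\le\hat u_k^t+c_{\tau(j)}(j,k)\qquad\text{for all }k\ne j,
\]
so $j$ is bought at $\by+\hat\bu^t$. Therefore $\by+\hat\bu^{t+1}\le T(\by+\hat\bu^t)$. Since $\hat\bu^0\le\mathbf{0}$, part (i) and induction give $\hat\bu^t\le\bu^t$ for all $t$. Hence $\alpha\le\beta$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $t$, and let $\underline u$ and $\overline u$ be the smallest and largest entries of $\bu^t$. Iterating part (i) gives $r\underline u\one\le\bu^{rt}\le r\overline u\one$ for all $r\ge1$. By Claim~\ref{clm:beta}, $\underline u\le\alpha(\by)t\le\overline u$. Thus
\[
\max_jT^t(\by)_j\ge\min_jy_j+\alpha(\by)t
\qquad\text{and}\qquad
\min_jT^t(\by)_j\le\max_jy_j+\alpha(\by)t.
\]
Both $\osc\by$ and $\osc T^t(\by)$ are at most $S(\by)$, and the result follows.
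\end{proof}

\section{Splitting the Goods into Two Shifts}\label{sec:shifts}

This section proves Lemma~\ref{lem:shifts}. If all the $y_j$ are congruent modulo 1, take $\by'$ to be constant and $A$ to be the set of all goods. From now on assume that they are not. We bound the premiums by areas cut off by a periodic staircase, and then choose where to cut.

\paragraph{The staircase}
List the numbers $y_j+u$, for $1\le j\le n$ and $u\in\Z$, in nondecreasing order as $(\xi_l)_{l\in\Z}$, breaking ties by $j$. Then $\xi_{l+n}=\xi_l+1$, and the indices $l$ and $l+n$ belong to the same good. For each $l$ draw the horizontal segment from $(\frac{l-1}n,\xi_l)$ to $(\frac ln,\xi_l)$, and join consecutive segments vertically. Parametrize the resulting path as $(X(s),Y(s))$, where $s=(X+Y)/2$. Increasing $s$ by 1 increases both $X$ and $Y$ by 1. For $s\le s'$ define the area
\[
f(s,s')=\int_s^{s'}\big(Y(s')-Y\big)\,dX=\int_s^{s'}\big(X-X(s)\big)\,dY .
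\]

\begin{claim}\label{clm:area}
There are $s<s'<s+1$ with $f(s,s')\le1/8$ and $f(s',s+1)\le1/8$.
\end{claim}

\begin{proof}
Let $g$ be $Y-X$ minus its average over a period. Then $g$ is 1-periodic, has mean zero, and is piecewise linear with slopes $\pm2$. For an arc $[s,s']$ put
\[
\ell=s'-s,\qquad \bar g=\tfrac12\big(g(s)+g(s')\big),\qquad h(u)=g(s+u)-g(s).
\]
Along the arc, $X-X(s)=u-h(u)/2$ and $dY=(1+h'(u)/2)\,du$. Integrating by parts,
\begin{equation}\label{eq:area}
f(s,s')=\frac{\ell^2}2+\frac{\ell\,h(\ell)}2-\int_0^\ell h-\frac{h(\ell)^2}8\;\le\;\frac{\ell^2}2+\ell\bar g-\int_s^{s'}g .
\end{equation}

Next we check that $g<1/2$ everywhere. If $g(s_0)\ge1/2$, then $g(s_0+u)\ge1/2-2|u|$ for $|u|\le1/2$. Both sides integrate to zero, so they are equal. The staircase then has just one step per period, which is the case we excluded.

Therefore $s\mapsto\int_0^s(1-2g)$ has a continuously differentiable increasing inverse $\psi$, and $\psi(x+1)=\psi(x)+1$. For $x\in\R$ consider the cuts
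\[
s=\psi(x),\qquad s'=\psi(x+\tfrac12),\qquad\text{and put}\quad \nu=\nu(x)=s'-s-\tfrac12\in(-\tfrac12,\tfrac12).
\]
The arcs $[s,s']$ and $[s',s+1]$ have lengths $\frac12\pm\nu$ and the same $\bar g$. On each of them $1-2g$ integrates to $\frac12$, so $g$ integrates to $\pm\nu/2$. By \eqref{eq:area}, their areas are at most
\begin{equation}\label{eq:two}
\frac18+\frac{\nu^2}2+\Big(\frac12\pm\nu\Big)\bar g .
\end{equation}

It remains to find an $x$ for which $\bar g$ is negative enough. Let $M(x)$ and $H(x)$ be the arithmetic and harmonic means of $\psi'(x)$ and $\psi'(x+\frac12)$. We have $1/\psi'=1-2g\circ\psi$ and $\nu'(x)=\psi'(x+\frac12)-\psi'(x)$. Hence
\[
\frac1H=1-2\bar g,\qquad H=M-\frac{(\nu')^2}{4M},\qquad\int_0^1M=1.
\]
Since $\nu(x+\frac12)=-\nu(x)$, the total variation of $\nu$ over a period is at least $4\max|\nu|$. By the Cauchy--Schwarz inequality,
\[
\int_0^1H=1-\int_0^1\frac{(\nu')^2}{4M}\le1-\frac14\Big(\int_0^1|\nu'|\Big)^2\le1-4\max\nu^2 .
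\]
So some $x$ has $H(x)\le1-4\nu(x)^2$. For this $x$ we get $-\bar g\ge2\nu^2/(1-4\nu^2)$, and thus
\[
-\Big(\frac12\pm\nu\Big)\bar g\;\ge\;\Big(\frac12-|\nu|\Big)\frac{2\nu^2}{1-4\nu^2}\;=\;\frac{\nu^2}{1+2|\nu|}\;\ge\;\frac{\nu^2}2 .
\]
Both expressions in \eqref{eq:two} are therefore at most $1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shifts}]
Take $s,s'$ from Claim~\ref{clm:area}. Let $l_1=\lceil nX(s)\rceil$ and $l_2=\lceil nX(s')\rceil$, so that $l_1\le l_2\le l_1+n$. Let $\by'$ have the entries $\xi_{l_1+1},\dots,\xi_{l_1+n}$, each placed at its own good. Let $A$ consist of the goods with indices $l_1+1,\dots,l_2$. Then $\by''$ has the entries $\xi_{l_2+1},\dots,\xi_{l_2+n}$, and both vectors have oscillation at most 1.

The arc $[s,s']$ contains the horizontal segments $l_1+1,\dots,l_2-1$, and $Y(s')\ge\xi_{l_2}$. So for $j\in A$,
\[
\pi_j(\by')\le\sum_{l=l_1+1}^{l_2-1}(\xi_{l_2}-\xi_l)\le n\,f(s,s')\le n/8 .
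\]
The same argument for the arc $[s',s+1]$, with $l_2$ and $l_1+n$ in place of $l_1$ and $l_2$, bounds $\pi_j(\by'')$ for $j\notin A$.
\end{proof}

\section{Perturbed Equilibria}\label{sec:perturb}

The collapsing trajectories behind Theorem~\ref{thm:random} start from low prices. In this section we show that, for a range of market sizes that includes all polynomial ones, the prices also collapse from typical starting points near the equilibrium.

\begin{theorem}\label{thm:perturb}
Fix $0<\delta\le\lambda\le1$. Let $n\to\infty$ with $\ln m=o(n^{1/3})$. Suppose that the budgets are equal and the $a_{ij}$ are independent and uniform on $(0,1)$. Let $p_j^0=p_j^*e^{\zeta_j}$, where the $\zeta_j$ are uniform on $[-\delta,\delta]$, independent of each other and of the valuations. Then the trajectory collapses with probability tending to 1.
\end{theorem}

By Theorem~\ref{thm:small} we may assume that $m\ge n/2$. Scaling the budgets and prices together, we may take each budget to be 1. We use the following fact.

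\begin{lemma}\label{lem:flat}
In this setting, with probability tending to 1, $\big|\ln p_j^*-\ln(m/n)\big|\le\delta/2$ for all $j$.
\end{lemma}

The idea is that some goods remain unsold until all prices are low, and that these goods alone force $\alpha\le1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
Set
\[
\bar\Lambda=e^3(mn)^2,\qquad t_0=\big\lceil\lambda^{-1}\ln(4m\bar\Lambda^2)\big\rceil,\qquad K=t_0+3,\qquad\eta=\frac{\delta}{2K}.
\]
Then $K=o(n^{1/3})$. Say that buyer $i$ \emph{prizes} good $k$ if $a_{ik}>e^{-\eta}$. This has probability at least $\eta/2$. By Chernoff and union bounds, with probability tending to 1, every buyer prizes at least $n\eta/4$ goods and every $a_{ij}$ is at least $(mn)^{-2}$. Fix valuations with these properties that also satisfy the conclusion of Lemma~\ref{lem:flat}. Then $\Lambda\le\bar\Lambda$.

For $r=1,\dots,K$, let $G_r$ be the set of goods $j$ with
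\[
\ln p_j^0-\ln(m/n)+\delta/2\;\in\;[(2r-2)\eta,\,(2r-1)\eta].
\]
The goods fall in $G_r$ independently, each with probability $\eta/(2\delta)$. So the probability that some buyer prizes no good in some $G_r$ is at most
\[
mK\exp\Big(-\frac{n\eta}{4}\cdot\frac{\eta}{2\delta}\Big)=mK\exp\Big(-\frac{n\delta}{32K^2}\Big)\to0 .
\]
Assume that every buyer prizes a good in every $G_r$.

We always have $p_j^t\ge p_j^0e^{-\lambda t}$, with equality if $j$ has not been bought before round $t$. Suppose that no good in $G_r$ has yet been bought. Then each good in a later group costs at least $e^\eta$ times as much as each good in $G_r$. Hence every buyer strictly prefers a good she prizes in $G_r$ to all goods in later groups. By induction on $t\le t_0$, no good in $G_{t+1},\dots,G_K$ is bought before round $t$.

In round $t_0$ the groups $G_{K-2}$, $G_{K-1}$ and $G_K$ have therefore never been bought. Their prices are at most $2me^{-\lambda t_0}\le1/(2\bar\Lambda^2)$, so $p^{t_0}_{\max}\le1/(2\Lambda)$ by Lemma~\ref{lem:spread}.

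We now bound $\alpha(\by^{t_0})$. Let $\tau$ be any assignment. Map each $j\in G_K\cup G_{K-1}$ to a good $k$ in the preceding group that $\tau(j)$ prizes. Then $\gamma_{\tau(j)}(j,k)<0$, so $c_{\tau(j)}(j,k)\le0$. Map each $j\in G_{K-2}$ to a good $k\in G_K$ that $\tau(j)$ prizes. Then $\gamma_{\tau(j)}(j,k)<6\eta/(2\lambda)<1$, so $c_{\tau(j)}(j,k)\le1$. This map has a cycle. The cycle passes through the three groups in turn, so its mean weight is at most $1/3$. Thus $\alpha(\by^{t_0})\le1/3$, and the trajectory collapses by Theorem~\ref{thm:criterion}.
\end{proof}

\section{Recognizing Safe Markets}\label{sec:complexity}

By Theorem~\ref{thm:criterion}, safety depends only on the matrix $(v_{ij})$. For a given $\by$, consider the following mean-payoff game. A token sits on a good $j$. The maximizer names a buyer $i$, and the minimizer moves the token to a good $k\ne j$ and pays $2c_i(j,k)-1$. Mean-payoff games have optimal positional strategies~\cite{EM79}, so $\alpha(\by)\ge1/2$ exactly when the value is nonnegative from every starting good. For integer payments written in binary, this question is in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{ZP96}. Polynomial time algorithms have recently been announced (see~\cite{MPG26}, which refines an algorithm of OpenAI); we do not use them. Quantifying over $\by$ makes the problem hard.

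\begin{theorem}\label{thm:conp}
Given the $v_{ij}$ as rational numbers, deciding whether the market is safe is coNP-complete. It remains so when $m=n$ and the $v_{ij}$ take at most three values, all in $[-1,0]$.
\end{theorem}

\begin{proof}
\emph{Membership.} Let $Q$ be a common denominator of the $v_{ij}$. In looking for a $\by$ with $\alpha(\by)<1/2$ we may take $\by\in[0,1)^n$. The numbers $c_i(j,k)$ depend only on the integer parts of the $Qy_j$ and on the weak order of their fractional parts. So we may take the $y_j$ to be multiples of $1/(nQ)$. Such a $\by$, together with a certificate for its game, certifies that the market is unsafe.

\emph{Hardness.} We reduce from Hamiltonian cycle in undirected graphs with at least three vertices. We may assume that the number of vertices is odd, say $n=2q+1$. If it is even, replace one vertex by a path on four vertices whose two ends both inherit its neighbors.

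Create a buyer and a good for each vertex. Let $\omega=\frac12-\frac1{2n-1}$, so that $0<\omega<q/n$. Set $v_{ii}=0$. For $k\ne i$, set $v_{ik}=-\omega$ if $ik$ is an edge and $v_{ik}=-1$ otherwise.

Suppose that the graph is not Hamiltonian. Take any $\by$, let $\tau$ be the identity, and let $C$ be a cycle of $\ell$ goods. If $\ell<n$, then \eqref{eq:weight} gives $c_\tau(C)\ge\ell\omega>(\ell-1)/2$. If $\ell=n$, then $C$ uses a non-edge, so $c_\tau(C)\ge\ell\omega+1-\omega>(\ell-1)/2$. Weights are integers, so $c_\tau(C)\ge\ell/2$ in both cases. Hence the market is safe.

Suppose that the graph has a Hamiltonian cycle. Give its $r$-th vertex the $y$ value $rq/n$. Since $\gcd(q,n)=1$, this $\by$ is evenly spaced. At $\by^{(s)}$, rank the goods $0,\dots,2q$ starting from the cheapest. The two neighbors on the cycle of the good with rank $r$ have ranks $r\pm q$ modulo $n$. Consider the buyer whose own good has rank $r$.

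\noindent\textbf{Case 1}: $r<q$. She strictly prefers her own good to every good of rank at least $q$.

\noindent\textbf{Case 2}: $r\ge q$. Her own good has a neighbor of rank at most $\min\{r-q,q-1\}$: the one of rank $r-q$ if $r<2q$, and the one of rank $r+q-n=q-1$ if $r=2q$. She strictly prefers this neighbor to her own good, because $\omega<q/n$. She also strictly prefers it to every other good of rank at least $q$, because it is cheaper and no less valuable.

So only goods among the $q$ cheapest are bought. By Lemma~\ref{lem:even}, $\alpha(\by)\le q/n<1/2$, and the market is unsafe.
\end{proof}

\section{Nearly Linear Markets}\label{sec:ces}

The fall in prices does not require discontinuous demand. Given a linear market and $0<\rho<1$, consider the CES market with the same budgets and with utilities $(\sum_ja_{ij}x_{ij}^\rho)^{1/\rho}$. Its demands satisfy
\begin{equation}\label{eq:ces}
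\frac{x_{ik}}{x_{ij}}=\Big(\frac{a_{ik}/p_k}{a_{ij}/p_j}\Big)^{1/(1-\rho)} .
\end{equation}

\begin{theorem}\label{thm:ces}
Suppose that the linear market is unsafe for step size $\lambda$. Then there are initial prices $\bp^0$ and a constant $c>0$ such that, for all $\rho$ sufficiently close to 1, rule \eqref{eq:rule} in the CES market reaches a round in which every price is at most $e^{-c/(1-\rho)}$.
\end{theorem}

\begin{proof}
By the remark after Theorem~\ref{thm:criterion}, we can choose $\bp^0$ so that $\alpha=\alpha(\by^0)<1/2$, no $\gamma_i(j,k)$ is an integer, and $p^0_{\max}\le e_{\min}/(12\Lambda)$. Let $2\kappa\in(0,\frac12]$ be the least distance from any $\gamma_i(j,k)$ to an integer. Write $\bar\bp^t$ and $\bar\by^t$ for the linear trajectory, and let $\mu=(1-2\alpha)\lambda$. By \eqref{eq:drift}, $\bar p_j^t\le e_{\min}/12$ and $\bar p_j^t=\Theta(e^{-\mu t})$. Put $\varepsilon=e^{-2\lambda\kappa/(1-\rho)}$. All constants below are independent of $\rho$ and $t$.

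Suppose that the CES trajectory satisfies $\|\by^t-\bar\by^t\|_\infty\le\kappa/2$. Then its prices are within a factor 3 of $\bar\bp^t$. The good $j$ that buyer $i$ chooses at $\bar\by^t$ has $\gamma_i(j,k)\ge\kappa$ at $\by^t$ for all $k\ne j$. By \eqref{eq:ces},
\[
x_{ik}\le\varepsilon x_{ij}\le\varepsilon e_i/p_j^t=O(\varepsilon e^{\mu t}).
\]
The price ratios are bounded, so for small $\varepsilon$ she spends at least half her budget on $j$. As $p_j^t\le e_{\min}/4$, this gives $x_{ij}\ge2$. By \eqref{eq:y}, the coordinates in $D(\bar\by^t)$ increase by exactly 1, and the others increase by $O(\varepsilon e^{\mu t})$.

Summing these errors gives $\|\by^{t+1}-\bar\by^{t+1}\|_\infty\le B\varepsilon e^{\mu t}$ for a constant $B$, provided that the supposition holds in rounds $0,\dots,t$. By induction it holds up to and including the first $t$ with $B\varepsilon e^{\mu t}>\kappa/2$. In that round all prices are $O(e^{-\mu t})=O(\varepsilon)$. So we can take $c=\lambda\kappa$.
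\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

The critical frequency is $1/2$ because the largest rise and the largest fall in a log price are equal. For the rule $p_j'=p_j(1+\lambda\min\{x_j-1,1\})$ of~\cite{CF08}, with $\lambda<1$, the lattice spacing $2\lambda$ becomes $h=\ln\frac{1+\lambda}{1-\lambda}$. The proof of Theorem~\ref{thm:criterion} then applies with $(1-\lambda)e_{\min}/2$ in place of $e_{\min}/6$, and with critical frequency $-\ln(1-\lambda)/h$. This exceeds $1/2$. Since $\alpha\le1/\lceil n/m\rceil$, every market with $m<n$ is unsafe for that rule.

Safety is weaker than approximate convergence. The floor in Theorem~\ref{thm:criterion} depends on the smallest budget and can be far below the equilibrium prices. How close to equilibrium do the prices come in a generic safe market as $\lambda\to0$?

Theorem~\ref{thm:perturb} requires $\ln m=o(n^{1/3})$. How many buyers are needed to prevent collapse from a perturbed equilibrium? Also, the constant in Theorem~\ref{thm:random} is specific to uniform valuations. How does the threshold depend on the distribution, and what replaces Theorem~\ref{thm:criterion} when some valuations are zero, so that part of a market can collapse on its own?

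\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Under either update, each coordinate increases by an amount in $[0,1]$, and only the goods that are bought move. If $j$ is bought, then $y_j\le\min_ky_k+(\ln U)/(2\lambda)$. So after the update every coordinate lies between $\min_ky_k$ and $\min_ky_k+S(\by)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $i$ be the buyer. Adding an integer vector to $\by$ preserves cycle weights, so we may assume that $v_{ij}-y_j\in[0,1)$ for all $j$. Then $c_i(j,k)$ is 1 if $i$ prefers $j$ to $k$, and 0 otherwise. Every cycle has at least one step to a less preferred good. The cycle that visits $A$ in increasing order of preference has exactly one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:even}]
Adding 1 to the $q$ smallest entries of $\by^{(s)}$ gives $\by^{(s+q)}$. So $T(\by^{(s)})\le\by^{(s+q)}$ for all $s$. By Lemma~\ref{lem:freq}(i), $T^t(\by^{(0)})\le\by^{(tq)}$, whose entries are less than $tq/n+1$. Now apply Lemma~\ref{lem:freq}(ii) and let $t\to\infty$.
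\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Say that buyer $i$ \emph{likes} good $k$ if $a_{ik}\ge e^{-\delta/6}$. This has constant probability $\phi=1-e^{-\delta/6}$. With probability tending to 1, the following hold.
\begin{enumerate}
\item[(1)] Every buyer likes at least $\phi n/2$ goods.
\item[(2)] Every good is liked by at least $\phi m/2$ buyers.
\item[(3)] For any set of at least $\phi m/6$ buyers and any set of at least $\phi n/6$ goods, some buyer in the first set likes some good in the second.
\end{enumerate}
Properties (1) and (2) follow from Chernoff bounds, since $\ln m=o(n)$ and $m\ge n/2$. Property (3) fails with probability at most $2^{m+n}\exp(-\phi^3mn/36)$.

If at equilibrium a buyer spends on $j$ and likes $k$, then $p_k^*\ge e^{-\delta/6}p_j^*$. Also, $p^*_{\min}\le m/n\le p^*_{\max}$.

Apply (1) to a buyer of the most expensive good. At least $\phi n/2$ goods have price at least $e^{-\delta/6}p^*_{\max}\ge m/(3n)$. The budgets are 1, so at least $\phi m/6$ buyers spend on these goods.

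Apply (2) to the cheapest good. At least $\phi m/2$ buyers spend only on goods of price at most $e^{\delta/6}p^*_{\min}\le3m/n$. So there are at least $\phi n/6$ such cheap goods.

By (3), some buyer who spends on one of the expensive goods likes one of the cheap goods. Hence $e^{\delta/6}p^*_{\min}\ge e^{-\delta/3}p^*_{\max}$. So $p^*_{\max}/p^*_{\min}\le e^{\delta/2}$, and the lemma follows.
\end{proof}

\end{document}
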